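\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mmse}{mmse}

\title{Approximate Clustering with Bandit Feedback in High Dimensions:\\ State Evolution for Every Sampling Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies clustering with bandit feedback when a fraction $\eps$ of the $M$ arms may be misclassified, the confidence level is fixed, and the dimension is proportional to $M$. Then $O(M)$ pulls suffice, but they are too few to estimate the cluster centers consistently. We prove that the state evolution equations of high-dimensional Bayesian inference hold under \emph{every} adaptive sampling rule. This reduces an arbitrary algorithm to a sequential test on one arm and gives an instance-dependent lower bound. We also design a linear-time algorithm, \textsc{Bandit Message Passing} (\textsc{BMP}). For any number of clusters, any proportions and any geometry, \textsc{BMP} attains the lower bound with the exact constant in dimensions up to a constant fraction of the spectral threshold. In larger dimensions it is within a factor of two, and within $O(\eps^{\theta})$ pulls per arm for every $\theta<1$. For many equidistant clusters it is asymptotically optimal at every ratio of dimension to number of arms, and the sample complexity solves an explicit equation.
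\end{abstract}

\noindent\textbf{Keywords:} clustering, multi-armed bandits, pure exploration, state evolution, message passing

\section{Introduction}

In clustering with bandit feedback, an agent faces $M$ arms that fall into $K$ unknown groups. A pull returns the $d$-dimensional center of the arm's group, corrupted by Gaussian noise. Yang, Zhong and Tan (2024) introduced this problem. They found the optimal number of pulls for exact recovery as the error probability $\delta$ tends to zero, and attained it efficiently.

They left open two questions that govern the cost in practice. The first asks for efficient and optimal algorithms when some distortion of the clustering is allowed. The second asks what happens when $\delta$ does not vanish. On one of their datasets the lower bound is about $46$ pulls, while the algorithm uses about $15{,}000$. We address both questions when $M$ and $d$ grow proportionally. This regime is natural here: their MNIST experiment has $M=500$ and $d$ up to $400$.

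\paragraph{The Difficulty.} With $O(M)$ pulls, the estimated centers stay at a constant distance from the true ones. A pull therefore does two jobs. It helps to classify one arm, and it improves the centers, which changes the meaning of every sample already collected. The first job favors uncertain arms, and the second favors arms that are already classified.

For non-adaptive data this interaction is described exactly by a finite-dimensional system known as \emph{state evolution}. Its derivations use the independence of the samples. An adaptive agent destroys this independence, since each decision may depend on all the noise seen so far. A lower bound must exclude the possibility that some rule profits from that dependence.

\paragraph{Main Contributions.}
\begin{enumerate}[label=(\roman*)]
\item In Section~\ref{sec:setup} we define a control problem for a single arm, in which $M$ and $d$ appear only through their ratio. It has two values $R_-(\eps)\le R_+(\eps)$, whose definitions differ in one index.
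\item In Section~\ref{sec:lower} we prove state evolution for an arbitrary sampling rule (Theorem~\ref{thm:se}). The main tool is an integration by parts formula for adaptively collected data. It follows that every algorithm needs $R_-(\eps)$ pulls per arm.
\item In Section~\ref{sec:algo} we give \textsc{BMP}, which needs only $R_+(\eps)$ pulls per arm and runs in time $O(Md)$.
\item In Section~\ref{sec:match} we prove that $R_-=R_+$ up to a constant fraction of the spectral threshold, for every configuration of clusters. For two balanced clusters with centers $\pm\mu$, the condition is $d/M\le(1-2\eps)\|\mu\|^4/4$. For many orthogonal centers of squared norm $\rho$ and small $\eps$, the optimal number of pulls $T$ is given asymptotically by
\[
\rho T-Kd\log\Big(1+\frac{\rho T}{Kd}\Big)=2M\log K,
\]
and \textsc{BMP} attains it.
\end{enumerate}
We do not determine the constant in every case. For fixed $K$ and larger dimensions, we prove only that $R_+\le 2R_-$ and $R_+-R_-=O(\eps^\theta)$ for every $\theta<1$.

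\section{Literature Review}

\paragraph{Clustering with Bandit Feedback.} Yavas et al.\ (2025) and Chandran et al.\ (2026) extend the $\delta\to0$ theory to other models. Graf et al.\ (2025) study coordinate feedback, and Thuot et al.\ (2026) study nonparametric arms. The closest work is that of Thuot et al.\ (2024). For balanced clusters with separation $\Delta$, they show that exact recovery costs $M+\Delta^{-2}\big(M\log(M/\delta)+\sqrt{dKM\log(M/\delta)}\big)$ pulls up to constant factors, and that an efficient algorithm achieves this in most regimes. All of these works require every arm to be classified correctly. The lower bound of Thuot et al.\ (2024) reveals the labels of all arms but one. That reduction ignores the information lost through uncertain labels, which affects the leading constant when $\eps$ is fixed.

\paragraph{High-Dimensional Mixtures.} For non-adaptive data, Lesieur et al.\ (2016) derived the state evolution of Gaussian mixtures and predicted a computationally hard phase for large $K$. Miolane (2017) proved the corresponding information-theoretic formula for low-rank matrices. Ndaoud (2022) and Chen and Yang (2026) obtain sharp error exponents as the signal-to-noise ratio diverges. For adaptively selected labels in the perceptron model, Cui et al.\ (2020) give bounds by the non-rigorous replica method. They note that the guarantees for message passing no longer apply under adaptive selection.

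\paragraph{Techniques.} Chatterjee (2010) used Stein's method to identify local fields in spin glasses. A weak Gaussian side channel is a standard way to concentrate overlaps; see El Alaoui and Montanari (2022). Lemma~\ref{lem:stein} combines Gaussian randomization (Tian and Taylor, 2018) with an entropy bound on selection bias (Russo and Zou, 2016). The analysis of \textsc{BMP} uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), in the orthogonalized form of Montanari and Wu (2022). Our policy for many clusters is modeled on the successive decoding of Joseph and Barron (2014).

\section{Problem Setup and Preliminaries}\label{sec:setup}

\paragraph{The Model.} An instance is a pair $(c,\mathcal U)$. The vector $c\in[K]^M$ assigns the arms to $K\ge2$ nonempty clusters, and $\mathcal U=[\mu(1),\dots,\mu(K)]$ lists distinct centers in $\R^d$. A pull of arm $m$ returns an independent draw from $\N(\mu(c_m),I_d)$. The agent knows $K$, stops after $\tau$ pulls, and outputs $c^{\rm out}$. Its distortion is
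\[
\err=\min_{\sigma}\frac1M\sum_{m=1}^M\1\{\sigma(c^{\rm out}_m)\ne c_m\},
\]
where $\sigma$ ranges over the permutations of $[K]$. An algorithm is \emph{$(\eps,\delta)$-PAC} if on every instance it stops almost surely and $\Pr(\err>\eps)\le\delta$.

\paragraph{Shapes.} A \emph{shape} consists of a number $\alpha>0$, a positive probability vector $\pi$ on $[K]$, and distinct vectors $y(1),\dots,y(K)$ that span $\R^r$. A sequence of instances with $M\to\infty$ \emph{has this shape} if
\[
d/M\to\alpha,\qquad |\{m:c_m=k\}|/M\to\pi_k,\qquad \mu(k)\cdot\mu(k')\to y(k)\cdot y(k').
\]
Then $\mu(k)=Uy(k)+o(1)$ for an unknown $d\times r$ matrix $U$ with orthonormal columns. Algorithms may depend on the shape, but they must be PAC on all instances. For $0<\eps<1-\max_k\pi_k$, the optimal number of pulls per arm is
\[
R^*(\eps)=\sup_{\delta>0}\ \inf_{(\eps,\delta)\text{-PAC algorithms}}\ \sup_{\text{sequences with the shape}}\ \limsup_{M\to\infty}\frac{\E[\tau]}M .
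\]

\paragraph{The Single-Arm Problem.} Let $Y$ equal $y(k)$ with probability $\pi_k$. Suppose that an estimate $\hat U$ satisfies $\hat U^\top U=\hat U^\top\hat U=Q$. Multiplying a fresh sample by $\hat U^\top$ then gives $QY+\N(0,Q)$. We call $Q$ the \emph{level} of the estimate.

Accordingly, the $l$-th sample of a single arm is modeled by a \emph{field} $h_l(Q)\in\R^r$, with $h_l(0)=0$. When the level rises from $Q$ to $Q'\succeq Q$, the field receives an increment with law $\N((Q'-Q)Y,Q'-Q)$. All increments are independent given $Y$. After $t$ samples at level $Q$, the posterior of $Y$ is
\begin{equation}\label{eq:post}
p_k(t,h,Q)\ \propto\ \pi_k\exp\Big(y(k)\cdot\sum_{l\le t}h_l-\frac t2\,y(k)^\top Q\,y(k)\Big).
\end{equation}

\begin{definition}
A \emph{policy} consists of deterministic levels $0=Q_0\preceq Q_1\preceq\dots\preceq Q_n\preceq I$, a \emph{seed} $b\in[0,\infty)^K$, and random sample counts $0=t_0\le t_1\le\dots\le t_n$. In round $j$ the agent first sees its $t_{j-1}$ old samples at level $Q_j$. It then draws new samples at that level, one at a time, and stops at a total of $t_j$. Its decisions may be randomized and may depend on everything seen. The \emph{cost} of the policy is $\|b\|_1+\E[t_n]$. Its \emph{error} is $\E[1-\max_kp_k(t_n,h(Q_n),Q_n)]$.
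\end{definition}

The seed stands for $b_kM$ pulls of an arm known to lie in cluster $k$. For $P\succeq Q_j$, let $\hat y_j(P)$ be the mean of $Y$ under $p(t_j,h(P),P)$. Define
\[
\Gamma_j(P)=\sum_kb_k\,y(k)y(k)^\top+\E\big[t_j\,\hat y_j(P)\hat y_j(P)^\top\big],\qquad F(\Gamma)=\Gamma(\alpha I+\Gamma)^{-1}.
\]
Here $\Gamma_j$ measures what the samples reveal about the centers, and $F$ converts this into a level. The map $F$ is strictly increasing in the semidefinite order.

\begin{definition}
A policy is
\begin{align*}
\emph{consistent}\quad&\text{if } Q_j\preceq F(\Gamma_{j-1}(Q_j))\text{ for all }j\ge1,\\
\emph{causal}\quad&\text{if } Q_j\preceq F(\Gamma_{j-1}(Q_{j-1}))\text{ for all }j\ge1.
\end{align*}
Let $R_-(\eps)$ and $R_+(\eps)$ be the infimal costs of consistent and causal policies, respectively, with error at most $\eps$.
\end{definition}

A causal policy earns each level from the previous one. A consistent policy may also jump to a level that sustains itself. Causal policies are consistent by Lemma~\ref{lem:basic}, so $R_-\le R_+$.

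\paragraph{Other Notation.} Let $D=\max_k\|y(k)\|$, and let $\lambda>0$ be the least eigenvalue of $\E[YY^\top]$. Let $\mmse(x)$ be the minimum mean squared error of $Y$ given $\sqrt xY+\N(0,I)$. It decays exponentially in $x$, so
\[
L(q)=D^2\sum_{s\ge1}s^2\mmse(sq)
\]
is finite for $q>0$. Matrix norms are operator norms unless marked $\mathrm F$ for Frobenius. We write $N_m(s)$ for the number of pulls of arm $m$ up to time $s$.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $R<R_-(\eps)$. For every algorithm there is a sequence of instances with the given shape on which $\Pr(\tau\le RM,\ \err\le\eps)\to0$. Consequently $R^*(\eps)\ge R_-(\eps)$.
\end{theorem}

The proof uses a random instance. Let $d=\lceil\alpha M\rceil$, let $U$ have i.i.d.\ $\N(0,1/d)$ entries, and let $Y_m=y(c_m)$ be i.i.d.\ copies of $Y$. Define \emph{clean samples} $X_{ml}=UY_m+Z_{ml}$. On its $l$-th pull of arm $m$, the algorithm receives
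\[
\sqrt{1-\omega}\,X_{ml}+\sqrt\omega\,Z'_{ml},\qquad\omega=M^{-1/4},
\]
where $Z$ and $Z'$ are independent standard Gaussian arrays. It thus faces an ordinary instance with centers $\sqrt{1-\omega}\,Uy(k)$. We may assume that it first permutes the arms at random, which makes them exchangeable. We also let it pull random arms after it has stopped.

We follow the posterior of an observer who knows slightly more. The observer sees $Z'$, the algorithm's internal randomness, the clean samples pulled so far, and a weak side channel
\[
V=\eta d\,U+\sqrt{\eta d}\,G,
\]
with $G$ standard Gaussian. At a given time, write $\av\cdot$ for the observer's conditional expectation, and set
\[
\hat U=\av U,\quad Q=\hat U^\top\hat U,\quad \Sigma=I-Q,\quad \hat y_m=\av{Y_m},\quad h_{ml}=\hat U^\top X_{ml}-\Sigma\hat y_m\quad(l\le N_m).
\]
Let $\xi_{ml}=U^\top X_{ml}$ and $\zeta_m=(Y_m,\xi_{m1},\xi_{m2},\dots)$. Let $\nu_m$ be the following law for $\zeta_m$. First $Y$ is drawn from $p(N_m,h_m,Q)$. Given $Y$, the $\xi_l$ are independent, with
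\[
\xi_l\sim\N(h_{ml}+\Sigma Y,\Sigma)\ \text{ for }l\le N_m,\qquad \xi_l\sim\N(Y,I)\ \text{ for }l>N_m .
\]
As a covariance, $\Sigma$ means its positive part. The difference vanishes because $Q\preceq\av{U^\top U}\to I$.

\begin{theorem}[State evolution for every sampling rule]\label{thm:se}
Fix $R,\eta_0>0$ and $n\ge1$, and let $s_j=\lfloor jRM/n\rfloor$. For every algorithm there is a sequence $\eta=\eta_M\in[\eta_0,2\eta_0]$ such that the following limits hold in probability at each of the times $s_1,\dots,s_n$.
\begin{enumerate}[label=(\roman*)]
\item For every bounded continuous $f$ of finitely many coordinates, $\av{f(\zeta_1,\zeta_2)}-(\nu_1\otimes\nu_2)(f)\to0$.
\item $Q-F\big(\alpha\eta I+\frac1M\sum_mN_m\hat y_m\hat y_m^\top\big)\to0$.
\end{enumerate}
\end{theorem}

There is no restriction on the algorithm's computation, stability or number of adaptive rounds. For a fixed design, statements of this kind follow from Gaussian integration by parts. The next lemma shows that this tool survives adaptivity, because the count vector $N=(N_m(s))_m$ carries only $O(M)$ bits.

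\begin{lemma}\label{lem:stein}
Fix a time $s$. For each possible value $\mathbf n$ of $N$, let $W^{\mathbf n}(X,V)$ be a $C^1$ vector field in $X=(X_{ml})_{m\le M,\,l\le s}$. Suppose that it and its derivative grow polynomially. Then
\[
\big|\E[Z\cdot W^N-\dv W^N]\big|\le\sqrt{2(s+M)/\omega}\ \big(\E\|W^N\|^2\big)^{1/2}.
\]
\end{lemma}

Theorem~\ref{thm:se} describes one time. Comparing consecutive times shows that the history of a typical arm is generated by a policy.

\begin{proposition}\label{prop:policy}
Suppose that $\limsup_M\Pr(\tau\le RM,\ \err\le\eps)>0$ on the random instance. Then for every $\gamma>0$ there is a consistent policy with error at most $\eps$ and cost at most $R+\gamma$.
\end{proposition}

The results of this section are proved in Appendix~\ref{app:lower}.

\section{Algorithm: Bandit Message Passing}\label{sec:algo}

Fix $R>R_+(\eps)$. By Lemma~\ref{lem:regular}, there is a policy with cost below $R$ and error below $\eps$ which is \emph{regular}. This means that $t_n\le J$ for a constant $J$, the decision probabilities are Lipschitz and piecewise linear in the fields, and $Q_j\prec F(\Gamma_{j-1}(Q_{j-1}))$ for all $j$. \textsc{BMP} makes every arm follow this policy. It consists of independent \emph{attempts}, each of which ends with a test.

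\subsection{Probing and Calibration}

To \emph{probe} a set of $O(M^{1/4})$ arms, pull each of them $2\lceil M^{2/3}\rceil$ times afresh and form two independent averages $\bar X_m,\bar X'_m$. Link $m$ and $m'$ if $(\bar X_m-\bar X_{m'})\cdot(\bar X'_m-\bar X'_{m'})\le M^{-1/8}$. A probe uses $o(M)$ pulls.

An attempt starts by probing $\lceil M^{1/4}\rceil$ random arms and keeping one \emph{representative} of each connected component. It numbers the components so that their frequencies and the products $\bar X_m\cdot\bar X'_{m'}$ best match the shape. It then pulls representative $k$ a further $\lfloor b_kM\rfloor$ times.

Let the rows of $\mathbf X$ be these seed samples, together with $J$ potential samples of each arm. Let $\mathbf Y$ hold the corresponding vectors $y(c_m)$. We \emph{calibrate} two kinds of unit vectors.
\begin{itemize}
\item For $a\in\R^d$, estimate $U^\top a$ by projecting onto $a$ the averages of $\lceil M^{2/3}\rceil$ fresh pulls of each representative.
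\item For $u$ indexed by the rows, estimate $\beta(u)=\mathbf Y^\top u/\sqrt M$ from $\lceil M^{1/4}\rceil$ random rows, whose arms are probed together with the representatives.
\end{itemize}
Below, $U^\top a$ and $\beta(u)$ are always replaced by these estimates.

\subsection{Sampling Rule}

The algorithm keeps a subspace $\mathcal A$ of $\R^d$ and a subspace $\mathcal B$ of vectors indexed by the rows. Both start at $\{0\}$. A \emph{query} takes a unit vector $u\perp\mathcal B$ or $a\perp\mathcal A$, computes respectively
\begin{equation}\label{eq:query}
\begin{aligned}
\phi(u)&=\Pi_{\mathcal A}^\perp\mathbf X^\top u+\sqrt M\,(\Pi_{\mathcal A}U)\beta(u)+\Pi_{\mathcal A}g,\\
\psi(a)&=\Pi_{\mathcal B}^\perp\mathbf Xa+(\Pi_{\mathcal B}\mathbf Y)U^\top a+\Pi_{\mathcal B}g,
\end{aligned}
\end{equation}
and adds the vector to its subspace. Here $\Pi$ denotes orthogonal projection, and $g$ is a fresh standard Gaussian vector. The middle terms are known from calibration.

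The fields $h_{ml}$ start at zero. Round $j=1,\dots,n$ proceeds as follows, with $H=(Q_j-Q_{j-1})^{1/2}$.
\begin{enumerate}
\item Form $\mathbf W$. Its seed rows equal those of $\mathbf Y$. Each pulled row of arm $m$ equals the posterior mean given by \eqref{eq:post} at level $Q_{j-1}$. Its other rows are zero. Orthonormalize the columns of $\mathbf W$ against $\mathcal B$ and query them.
\item Summing over all $u$ queried so far, set
\[
\Lambda=\sum_u\beta(u)\beta(u)^\top,\qquad \bar U=M^{-1/2}\sum_u\phi(u)\beta(u)^\top(\alpha I+\Lambda)^{-1}.
\]
\item Let $A'$ be an orthonormal basis of the column space of $\Pi_{\mathcal A}^\perp\bar U$. Let $A''$ consist of $r$ uniformly random orthonormal vectors orthogonal to $\mathcal A$ and $A'$. Set
\[
T=(U^\top A')^{-1}H,\qquad A=A'T+A''(I-T^\top T)^{1/2}.
\]
\item Query the columns $a_1,\dots,a_r$ of $A$. Add the rows of $[\psi(a_1),\dots,\psi(a_r)]H$ to the fields.
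\item Run round $j$ of the policy on each arm, using its fields.
\end{enumerate}
Every vector in $\mathcal B$ is supported on pulled rows. Hence the field of a row can be computed when that row is pulled, and no unpulled row is ever read. After round $n$, each arm receives its most probable label under \eqref{eq:post}.

\subsection{Stopping Rule}

Fix $\eps'$ strictly between the error of the policy and $\eps$. Probe $\lceil M^{1/4}\rceil$ new random arms. Accept if they form exactly $K$ components and the distortion of the output on this sample is at most $\eps'$. An attempt fails if it is not accepted, if a step is undefined, or if it would exceed $RM$ pulls.

After $\lceil\log M\rceil$ failures, \textsc{BMP} uses a fallback. In stage $i=1,2,\dots$ it pulls every arm $2^i$ times and forms confidence balls with joint failure probability $\delta4^{-i}$. It stops when the union of the balls has $K$ components, and outputs these. The fallback is used at once if $d>2\alpha M$ or if $M$ is below a constant.

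\subsection{Sample Complexity Analysis}

\begin{theorem}\label{thm:upper}
For every $R>R_+(\eps)$ and $\delta\in(0,1)$, \textsc{BMP} is $(\eps,\delta)$-PAC. On every sequence with the given shape, $\limsup_M\E[\tau]/M\le R$ and the expected number of arithmetic operations is $O(Md)$. Consequently $R^*(\eps)\le R_+(\eps)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{Optimality of \textsc{BMP}}\label{sec:match}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give $R_-\le R^*\le R_+$. We now compare these quantities; the proofs are in Appendix~\ref{app:match}. For centers of squared norm of order $\rho$, spectral methods using one sample per arm fail once $\alpha$ exceeds a constant times $\rho^2$. This is the spectral threshold referred to above.

\begin{theorem}\label{thm:match}
\begin{enumerate}[label=(\roman*)]
\item For every $\pi$, $y(1),\dots,y(K)$ and $\eps$ there is $c_0>0$ with the following property. For all $\rho\ge1$ and $\alpha\le c_0\rho^2$, the shape $(\alpha,\pi,\sqrt\rho\,y)$ satisfies
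\[
R^*(\eps)=R_-(\eps)=R_+(\eps).
\]
\item For every shape, $R_+(\eps)\le2R_-(\eps)$.
\item For every shape and every $\theta\in(0,1)$, $R_+(\eps)-R_-(\eps)=O(\eps^\theta)$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

For the symmetric two-cluster model, whose spectral threshold is $\alpha=\rho^2$, the constants can be made explicit.

\begin{theorem}\label{thm:two}
Let $K=2$, $\pi=(\frac12,\frac12)$ and $y=\pm\sqrt\rho$ with $\rho>0$. If $\alpha\le(1-2\eps)\rho^2/4$, then $R^*(\eps)=R_-(\eps)=R_+(\eps)$. For every $\alpha$, $R_+(\eps)\le\frac54R_-(\eps)$.
\end{theorem}

With many clusters, no condition on $\alpha$ is needed.

\begin{theorem}\label{thm:many}
Fix $\rho>0$. Let $\pi$ be uniform and $y(k)=\sqrt\rho\,e_k\in\R^K$. Let $u_K>0$ solve
\[
u-K\alpha\log\Big(1+\frac u{K\alpha}\Big)=2\log K .
\]
Then
\[
\lim_{\eps\to0}\ \limsup_{K\to\infty}\ \sup_{\alpha>0}\Big|\frac{\rho R^*(\eps)}{u_K}-1\Big|=0,
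\]
and the same holds with $R_+$ in place of $R^*$.
\end{theorem}

When $K\alpha\gg\log K$, we have $u_K\sim2\sqrt{K\alpha\log K}$. This is the information-theoretic threshold that Lesieur et al.\ (2016) obtain for uniform sampling. They conjecture that efficient algorithms then need $\rho R$ of order $K\sqrt\alpha$. Thuot et al.\ (2024) showed that bandit feedback removes such a gap up to constant factors. Theorem~\ref{thm:many} shows that, for approximate recovery, not even a constant factor remains.

\section{Conclusion}

We showed that every adaptive sampling rule obeys state evolution, and that approximate bandit clustering in high dimensions reduces to a single-arm control problem. The reduction gives an efficient algorithm that is exactly optimal in a wide range of dimensions and nearly optimal in the rest.

Two questions remain. The first is to find $R^*$ when $R_-<R_+$. This requires deciding which jumps of the level an algorithm with unlimited computation can produce. The second concerns the shape, which \textsc{BMP} uses to choose its policy. The first probe estimates the shape consistently, but we have not analyzed the algorithm that plugs in this estimate.

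\appendix

\section{Auxiliary Lemmas}

We use the following standard filtering identity (Liptser and Shiryaev, 2001, Chapter 8). Suppose that a random vector $\vartheta$ with finite fourth moment is observed through some data and through $sH\vartheta+B_s$, where $B$ is an independent Brownian motion. Then its posterior mean is a martingale with
\begin{equation}\label{eq:filter}
d\hat\vartheta_s=C_sH^\top dB'_s ,
\end{equation}
where $C_s$ is the posterior covariance and $B'$ is a Brownian motion.

\begin{lemma}\label{lem:basic}
Every policy of finite cost has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Gamma_j(P)$ is nondecreasing in $j$ and in $P$, and $\E[t_j\hat y_j(P)\hat y_j(P)^\top]\preceq\E[t_nYY^\top]$.
\item Let $P,P'\succeq Q_j$ and $P,P'\succeq qI$ with $q>0$. Let $v$ be the trace of the covariance of $Y$ under $p(t_j,h(P),P)$. Then $\E[t_j^2v^2]\le L(q)$ and $\|\Gamma_j(P)-\Gamma_j(P')\|\le L(q)\|P-P'\|$.
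\item Adding $\gamma\pi/\lambda$ to the seed costs $\gamma/\lambda$ and raises every $\Gamma_j$ by at least $\gamma I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Formula \eqref{eq:post} is also the posterior given the whole history. So (a) is the conditional Jensen inequality. Part (c) is immediate.

For (b), we have $v\le D^2$. On $\{t_j=s\}$, $v$ equals the posterior variance after $s$ non-adaptive samples, whose mean is at most $\mmse(sq)$. Summing over $s$ gives the first bound.

If $P'\succeq P$, apply \eqref{eq:filter} with $H=(t_j(P'-P))^{1/2}$. This gives
\[
\tr\big(\Gamma_j(P')-\Gamma_j(P)\big)=\int_0^1\E\big[t_j^2\tr(C_s(P'-P)C_s)\big]\,ds\le L(q)\|P'-P\| .
\]
In general, use (a) and $P'\preceq P+\|P-P'\|I$, and then exchange $P$ and $P'$.
\end{proof}

\begin{lemma}\label{lem:regular}
If $R>R_+(\eps)$, there is a regular policy with cost below $R$ and error below $\eps$.
\end{lemma}

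\begin{proof}
Take a causal policy with cost below $R$ and error at most $\eps$. A small extra seed makes its inequalities strict. Append a round at level $Q_n+\gamma I$, which is strictly causal for small $\gamma$. In that round draw many further samples with a small probability. The error is now below $\eps$.

Next truncate the counts at a large $J$. Then approximate the finitely many decision probabilities in $L^1$ by Lipschitz piecewise linear functions. By dominated convergence, the cost, the error and the matrices $\Gamma_j(Q_j)$ change arbitrarily little.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:stein}}

Let $\varrho_{\mathbf n}(X)=\Pr(N=\mathbf n\mid X,U,Y,V)$. It depends only on $X$. It is a Gaussian smoothing of a bounded function, so
\[
\nabla\varrho_{\mathbf n}=\sqrt{(1-\omega)/\omega}\ \E[Z'\1\{N=\mathbf n\}\mid X].
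\]
For an event $E$, a unit vector $e$ and $x>0$, Jensen's inequality gives $\exp(x\E[e\cdot Z'\mid E])\le\exp(x^2/2)/\Pr(E)$. Optimizing over $x$ and $e$ yields
\[
\|\nabla\varrho_{\mathbf n}\|\le\varrho_{\mathbf n}\sqrt{2\log(1/\varrho_{\mathbf n})/\omega}.
\]
Integrating by parts in $Z$, we obtain
\[
\E[Z\cdot W^N-\dv W^N]=\sum_{\mathbf n}\E\big[\varrho_{\mathbf n}(Z\cdot W^{\mathbf n}-\dv W^{\mathbf n})\big]=\sum_{\mathbf n}\E[\nabla\varrho_{\mathbf n}\cdot W^{\mathbf n}].
\]
There are at most $2^{s+M}$ count vectors, so $\sum_{\mathbf n}\varrho_{\mathbf n}\log(1/\varrho_{\mathbf n})\le s+M$. The Cauchy--Schwarz inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:se}}

The sampling rule cancels in Bayes' formula. The posterior of $(U,Y)$ therefore has, with respect to the prior, a density proportional to
\begin{equation}\label{eq:gibbs}
\exp\Big(\tr(V^\top U)-\frac{\eta d}2\|U\|_{\mathrm F}^2+\sum_m\sum_{l\le N_m}\Big[X_{ml}\cdot UY_m-\frac12\|UY_m\|^2\Big]\Big).
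\end{equation}
Derivatives of $\av\cdot$ are taken in this formula with $N$ held fixed. Given $Y$, it is a Gaussian law with mean linear in $(X,V)$. This ensures the polynomial growth required in Lemma~\ref{lem:stein}. We use the identity $\E\av g=\E g$ throughout. Note that $U^\top U\to I$ in every $L^p$, and that each $\xi_{ml}$ has bounded moments.

\paragraph{Step 1 (Concentration of the overlap).} Let $C$ be the posterior covariance of the $dr$ entries of $U$. By \eqref{eq:filter}, the derivative of $\E\tr C$ in $\eta$ is $-d\,\E\|C\|_{\mathrm F}^2$. Also $\E\tr C\le r$. Hence some $\eta\in[\eta_0,2\eta_0]$ gives $\E\|C\|_{\mathrm F}^2\le nr/(\eta_0d)$ at all $n$ times. In particular, $\E\|C\|=O(M^{-1/2})$.

Let $\tilde U=U-\hat U$. Since $\av{\|\hat U^\top\tilde U\|_{\mathrm F}^2}\le r\|C\|\|\hat U\|_{\mathrm F}^2$, we get
\begin{equation}\label{eq:overlap}
\hat U^\top\tilde U\to0\quad\text{and}\quad U^\top\tilde U-\Sigma\to0\qquad\text{in }L^2 .
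\end{equation}

\paragraph{Step 2 (A Stein identity for the posterior).} Fix integers $n_1\ge l\ge1$ and $n_2\ge0$. For odd $m<M$, let $E_m=\{N_m=n_1,\ N_{m+1}=n_2\}$. Let $f$ be a fixed $\R^r$-valued function, evaluated at $Y_m$, $Y_{m+1}$ and the variables $\xi$ of the $n_1+n_2$ pulled samples. Assume that $f$ is smooth and bounded, with two bounded derivatives. Let $\partial f$ be its Jacobian in $\xi_{ml}$. On $E_m$ define
\[
w_m=\av{\tilde Uf}\in\R^d,\qquad \Delta_m=\av{(\xi_{ml}-h_{ml}-\Sigma Y_m)\cdot f-\tr(\Sigma\,\partial f)}.
\]
Set both to zero off $E_m$. We claim that $\Delta_1\to0$ in probability.

The vector $w_m$ is a covariance of $U$ with a bounded function, so $\|w_m\|^2=O(\|C\|)$. Differentiating in $X_{ml}$ on $E_m$, we find
\begin{align*}
X_{ml}\cdot w_m&=\av{(\xi_{ml}-\hat U^\top X_{ml})\cdot f},\\
\dv w_m&=\av{\tr(U^\top\tilde U\,\partial f)}+\av{Y_m^\top U^\top\tilde U(f-\av f)}-\av{UY_m}\cdot w_m .
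\end{align*}
By \eqref{eq:overlap} and $Z_{ml}=X_{ml}-UY_m$, it follows that
\[
Z_{ml}\cdot w_m-\dv w_m=\Delta_m+o(1)\quad\text{in }L^1 .
\]

Differentiating $\Delta_m$ in $X_{ml}$ acts either on a weight \eqref{eq:gibbs} or on $\xi_{ml}$. Each case produces one factor $U$. By H\"older's inequality,
\[
\|\nabla\Delta_m\|=O\big(\av{(1+\|U\|_{\mathrm F}+\|\xi_{ml}\|)^3}\big),
\]
which is bounded in $L^2$. Hence $\nabla\Delta_m\cdot w_m\to0$ in $L^1$.

Apply Lemma~\ref{lem:stein} to the vector field whose $(m,l)$ component is $\tanh(\Delta_m)w_m$ for each odd $m<M$, and whose other components vanish. It satisfies $\E\|W^N\|^2=O(M^{1/2})$. By exchangeability,
\[
\lfloor M/2\rfloor\big(\E[\Delta_1\tanh\Delta_1]+o(1)\big)=O\big(M^{5/8}M^{1/4}\big)=o(M).
\]
This proves the claim. By symmetry, it also holds for the samples of the second arm.

\paragraph{Step 3 (Proof of (i)).} Since $\E N_m\le R$, it suffices to work on $E_1$ for fixed $n_1,n_2$. Consider $Q$, the fields of arms $1$ and $2$, and the posterior law of their labels and pulled variables $\xi$. These random objects are tight. Take any subsequential limit.

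By Step 2, the limiting posterior almost surely satisfies $\Delta=0$ for a countable dense family of compactly supported $f$. It has finite first moments, so the identity extends to $f=e\,\1\{(Y_1,Y_2)=(y,y')\}\exp(\mathrm i\,x\cdot\xi)$ for $e\in\R^r$. This is the differential equation of a Gaussian characteristic function. Thus, given the labels, the $\xi_{ml}$ are independent with laws $\N(h_{ml}+\Sigma Y_m,\Sigma)$.

Let $p^*$ be the limiting law of the two labels. By Bayes' formula, their law given $\xi$ is proportional to
\[
p^*(y_1,y_2)\prod_{m=1,2}\exp\Big(y_m\cdot\sum_{l\le n_m}(\xi_{ml}-h_{ml})-\frac{n_m}2y_m^\top\Sigma y_m\Big).
\]
On the other hand, condition \eqref{eq:gibbs} on $U$ and use $U^\top U\to I$. This shows that the same law is $p(n_1,\xi_1,I)\otimes p(n_2,\xi_2,I)$. Comparing the two expressions gives $p^*=p(n_1,h_1,Q)\otimes p(n_2,h_2,Q)$.

Finally, given $(U,Y)$ and the observer's data, the unpulled $\xi_{ml}$ are independent with laws $\N(U^\top UY_m,U^\top U)$. This proves (i).

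\paragraph{Step 4 (Heavily pulled arms).} We show that
\begin{equation}\label{eq:heavy}
\lim_{J\to\infty}\limsup_{M\to\infty}\frac1M\,\E\sum_mN_m\1\{N_m>J\}\|\hat y_m-Y_m\|^2=0 .
\end{equation}
The posterior mean minimizes the squared error. We may therefore replace $\hat y_m$ by the point $y(k)$ nearest to $V^\top\bar X_m/(\eta d)$, where $\bar X_m$ is the average of the clean samples of arm $m$.

With probability $1-o(1)$, the matrix $V^\top U/(\eta d)$ is close to $I$ and $\|V\|/(\eta d)$ is bounded by a constant. On this event, the estimate based on the first $s$ samples is wrong with probability $O(e^{-c_1s})$, for some $c_1>0$. The complement contributes $o(1)$, because $\sum_mN_m\le RM$. So the inner limit in \eqref{eq:heavy} is $O(\sum_{s>J}se^{-c_1s})$.

\paragraph{Step 5 (Proof of (ii)).} Let $S=\frac1M\sum_mN_mY_mY_m^\top$ and $\hat\Gamma=\frac1M\sum_mN_m\hat y_m\hat y_m^\top$. Both are bounded. Under \eqref{eq:gibbs}, the gradient in $U$ of the log posterior density has mean zero. That is,
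\[
\av{U\big((1+\eta)d\,I+MS\big)}=V+\sum_{m,\,l\le N_m}X_{ml}\hat y_m^\top .
\]
Multiply on the left by $\hat U^\top/M$. By \eqref{eq:overlap} and $U^\top V/M=\alpha\eta I+o(1)$,
\[
Q\big(\alpha(1+\eta)I+\av S\big)=\alpha\eta I+\frac1M\sum_{m,\,l\le N_m}\Big(\av{\xi_{ml}Y_m^\top}-\av{\xi_{ml}(Y_m-\hat y_m)^\top}\Big)+o(1).
\]
Given $(U,Y)$, the sum of $U^\top Z_{ml}Y_m^\top$ over successive pulls is a martingale of size $O(\sqrt M)$. So the first terms in the sum contribute $\av S+o(1)$.

For arms with $N_m\le J$, part (i) and uniform integrability allow us to replace the second term by $\Sigma$ times the posterior covariance of $Y_m$. The other arms are negligible as $J\to\infty$. This follows from \eqref{eq:heavy}, the Cauchy--Schwarz inequality and $\E\sum_{m,\,l\le N_m}\|\xi_{ml}\|^2=O(M)$. So the second terms contribute $-\Sigma(\av S-\hat\Gamma)+o(1)$.

Rearranging gives $\alpha Q=(I-Q)(\alpha\eta I+\hat\Gamma)+o(1)$, which is (ii).\qed

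\subsection{Proof of Proposition~\ref{prop:policy}}

Restrict to a subsequence on which the success probability stays bounded away from zero. If the algorithm has not stopped by time $s_n$, let it output a constant labeling. Define
\[
H_{m,j}=\big(N_m(s_i),(h_{ml}(s_i))_{l\le N_m(s_i)}\big)_{1\le i\le j},\qquad T_{jk}=\frac1M\sum_mN_m(s_j)\1\{c_m=k\}.
\]
The quantities $\eta$, $\err$, $Q(s_j)$, $T_{jk}$ and the empirical law of $(\zeta_m,H_{m,n})_{m\le M}$ are jointly tight. Pass to a limit in distribution. Call the limiting levels $Q_j$ and the limiting empirical law $\mathsf P$. Write $(Y,\xi)$, $H_j$ and $t_j$ for the coordinates under $\mathsf P$, and $\mathsf E$ for its expectation. We show that almost every realization of this limit defines a policy.

\paragraph{Step 1 (Levels and conditional laws).} Let $i<j$. By \eqref{eq:overlap} and the tower property, $\hat U(s_i)^\top\hat U(s_j)=Q(s_i)+o(1)$. Hence $Q(s_j)-Q(s_i)$ is asymptotically the Gram matrix of $\hat U(s_j)-\hat U(s_i)$. So $0=Q_0\preceq Q_1\preceq\dots\preceq Q_n\preceq I$.

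For bounded continuous $f$ and $g$, set $D_m=g(H_{m,j})(f(\zeta_m)-\nu_mf)$ at time $s_j$. Theorem~\ref{thm:se}(i) gives $\E[D_1D_2]\to0$. By exchangeability, $\frac1M\sum_mD_m\to0$ in $L^2$. Using countably many $f$ and $g$, we conclude that almost surely
\begin{equation}\label{eq:cond}
\text{under $\mathsf P$, the law of $(Y,\xi)$ given $H_j$ is the law $\nu$ determined by $Q_j$ and $H_j$.}
\end{equation}
For $j=0$ this holds by the law of large numbers.

\paragraph{Step 2 (The counts are stopping times).} Extend the fields of round $j$ beyond $l=t_j$ by independent $\N(Q_jY,Q_j)$ vectors. Add to each term of the extended sequence an independent $\N((I-Q_j)Y,I-Q_j)$ vector. By \eqref{eq:cond} for $j$, the result has the same joint law with $(Y,H_{j-1})$ as $\xi$ does.

By \eqref{eq:cond} for $j-1$, the law of $\xi$ given $(Y,H_{j-1})$ is an explicit Gaussian law. Divide the characteristic functions. It follows that, given $(Y,H_{j-1})$, the extended sequence has exactly the law of $(h_l(Q_j))_{l\ge1}$ in the single-arm problem.

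Now consider the conditional probability of $\{t_j=t\}$ given $Y$, $H_{j-1}$ and the extended sequence. It does not depend on the terms beyond $t$, since conditioning on $\{t_j=t\}$ leaves their law unchanged. Nor does it depend on $Y$. Indeed, the posterior of $Y$ given $H_{j-1}$ and the first $t$ terms is \eqref{eq:post}. By \eqref{eq:cond}, it is still \eqref{eq:post} if we also condition on $\{t_j=t\}$. Thus $t_j$ is a randomized stopping time, and $(Y,H_n)$ is generated by a policy.

\paragraph{Step 3 (Cost and consistency).} Let $b_{jk}=T_{jk}-\mathsf E[t_j\1\{Y=y(k)\}]$. Fatou's lemma, applied to the increments of the counts, gives $0\le b_{jk}\le b_{nk}$ and $\mathsf E[t_j-t_{j-1}]\le R/n$. With the seed $(b_{nk})_k$, the policy has cost $R$.

By \eqref{eq:heavy} and Theorem~\ref{thm:se}(i), the average of $N_m(\hat y_m\hat y_m^\top-Y_mY_m^\top)$ converges to its expectation under $\mathsf P$. Theorem~\ref{thm:se}(ii) therefore gives
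\[
Q_j=F\Big(\alpha\eta I+\sum_kb_{jk}\,y(k)y(k)^\top+\mathsf E\big[t_j\hat y_j(Q_j)\hat y_j(Q_j)^\top\big]\Big).
\]
In particular, $q_0I\preceq Q_j\preceq F(2\alpha\eta_0I+\Gamma_j(Q_j))$, where $q_0=\eta_0/(1+\eta_0)$.

Let $v$ be the posterior variance in round $j$ before the new samples are drawn. By Lemma~\ref{lem:basic}(b) and the Cauchy--Schwarz inequality,
\begin{align*}
\tr\big(\Gamma_j(Q_j)-\Gamma_{j-1}(Q_j)\big)&\le D^2\,\mathsf E[t_j-t_{j-1}]+\mathsf E\big[t_{j-1}v\1\{t_j>t_{j-1}\}\big]\\
&\le D^2R/n+\sqrt{L(q_0)R/n}.
\end{align*}
By Lemma~\ref{lem:basic}(c), an extra seed of cost $\big(2\alpha\eta_0+D^2R/n+\sqrt{L(q_0)R/n}\big)/\lambda$ makes the policy consistent. This is at most $\gamma$ if $\eta_0$ is chosen small and then $n$ large.

\paragraph{Step 4 (Error).} The output is known to the observer at time $s_n$. For each permutation $\sigma$, apply the argument of Step 1 to $\1\{\sigma(c_m^{\rm out})=c_m\}$ minus its probability under $\nu_m$. This shows that the limit of $\err$ is at least the error of the policy. That limit is at most $\eps$ with positive probability, so some realization has all the required properties.\qed

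\subsection{Proof of Theorem~\ref{thm:lower}}

By Proposition~\ref{prop:policy}, the success probability on the random instance tends to zero. The proportions and the Gram matrix of that instance converge in probability to those of the shape. By Markov's inequality, there is a deterministic sequence with the shape on which the success probability tends to zero. On this sequence an $(\eps,\delta)$-PAC algorithm has $\Pr(\tau\le RM)\le\delta+o(1)$. Hence $\E[\tau]\ge(1-\delta-o(1))RM$.\qed

\section{Proofs of Section~\ref{sec:algo}}\label{app:upper}

We prove Theorem~\ref{thm:upper}.

\paragraph{Step 1 (Correctness).} For two arms of one cluster, the probe statistic is $2/\lceil M^{2/3}\rceil$ times the inner product of two independent standard Gaussian vectors. So on any instance with $d\le2\alpha M$, all such pairs are linked except with probability $\exp(-M^{\Omega(1)})$. If there are then $K$ components, they are the true clusters of the sample.

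By Hoeffding's inequality and a union bound over permutations, an output with $\err>\eps$ is accepted with probability $\exp(-M^{\Omega(1)})$. For large $M$, the total over all attempts is at most $\delta/2$. Likewise, the fallback is correct whenever its balls contain the true means, which fails with probability at most $\delta/3$. It stops almost surely.

\paragraph{Step 2 (Queries).} Now take a sequence with the given shape. All error terms below are in probability. In a probe, the products $\bar X_m\cdot\bar X'_{m'}$ estimate the inner products of the centers uniformly within $o(1)$. So every probe is correct with probability $1-o(1)$. The numbering of the representatives is then correct up to a symmetry of the shape, and we rename the clusters accordingly.

Each calibration has error $o(1)$. For $U^\top a$ this holds because the $y(k)$ span $\R^r$. For $\beta(u)$, the subsampling estimate has variance $O(M^{-1/4})$.

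Write $\mathbf X=\mathbf YU^\top+\mathbf E+\mathbf Z$, where $\mathbf Z$ is standard Gaussian and $\|\mathbf E\|_{\mathrm F}=o(\sqrt M)$. For the analysis, regard every query as evaluated on all rows at once. The past then depends on $\mathbf Z$ only through $\mathbf Z\Pi_{\mathcal A}$ and $\Pi_{\mathcal B}\mathbf Z$. By induction on the queries, $\Pi_{\mathcal B}^\perp\mathbf Z\Pi_{\mathcal A}^\perp$ is conditionally a fresh Gaussian matrix on the complementary subspaces. Hence \eqref{eq:query} gives
\begin{equation}\label{eq:fresh}
\phi(u)=\sqrt M\,U\beta(u)+G_u+o(\sqrt M),\qquad \psi(a)=\mathbf YU^\top a+G_a+o(\sqrt M).
\end{equation}
Here the errors are in Euclidean norm, and each $G$ is a standard Gaussian vector independent of the past.

\paragraph{Step 3 (The arms follow the policy).} Define \emph{ideal fields} by adding the rows of
\[
(\mathbf YH+[G_{a_1},\dots,G_{a_r}])H
\]
in each round. Run the policy on them, with the same uniform random variables for its decisions. The ideal arms are then independent copies of the single-arm problem, conditioned on their labels.

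We show by induction that after round $j$:
\begin{enumerate}[label=(\alph*)]
\item $U^\top\Pi_{\mathcal A}U=Q_j+o(1)$;
\item the actual and ideal fields differ by $o(\sqrt M)$ in Frobenius norm;
\item only $o(M)$ arms have made different decisions in the two processes.
\end{enumerate}

Assume this for $j-1$, and let $\Gamma=\Gamma_{j-1}(Q_{j-1})$. By the law of large numbers, $\mathbf Y^\top\mathbf W/M$ and $\mathbf W^\top\mathbf W/M$ both tend to $\Gamma$. The columns of $\mathbf W$ lie in $\mathcal B$, so
\[
\Lambda=\mathbf Y^\top\Pi_{\mathcal B}\mathbf Y/M\succeq(\mathbf Y^\top\mathbf W+\mathbf W^\top\mathbf Y-\mathbf W^\top\mathbf W)/M=\Gamma+o(1).
\]
We have $G_u\cdot G_{u'}/M\to\alpha\1\{u=u'\}$ and $U^\top G_u=O(1)$. By \eqref{eq:fresh}, both $U^\top\bar U$ and $\bar U^\top\bar U$ equal $F(\Lambda)+o(1)$. The same projection inequality, applied to $\bar U$, now gives
\[
U^\top\Pi_{\mathcal A}U+(U^\top A')(U^\top A')^\top\succeq F(\Gamma)+o(1).
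\]
Since $Q_j\prec F(\Gamma)$, there is $\gamma>0$ such that $(U^\top A')(U^\top A')^\top\succeq H^2+\gamma I$ with probability $1-o(1)$. Thus $U^\top A'$ is an invertible $r\times r$ matrix, and $\|T\|$ is bounded away from $1$. The columns of $A$ are orthonormal, and $U^\top A=H+o(1)$ because $U^\top A''=o(1)$.

This proves (a), and (b) follows from \eqref{eq:fresh}. The decision probabilities are Lipschitz, so (b) implies (c).

\paragraph{Step 4 (Conclusion).} By Step 3, the number of pulls per arm and the fraction of mislabeled arms converge to the cost and the error of the policy. So an attempt succeeds with probability $1-o(1)$.

Each attempt uses at most $RM$ pulls and a bounded number of matrix--vector products, hence $O(Md)$ operations. The fallback has polynomial expected cost, and it is reached with probability $o(1)^{\lceil\log M\rceil}$. This is smaller than any power of $1/M$.\qed

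\section{Proofs of Section~\ref{sec:match}}\label{app:match}

Say that a policy has a \emph{$(J,p)$ start} if $Q_1=0$ and $\Pr(t_1\ge J)\ge p$. Any policy can be given such a start: draw the samples in an extra first round at level $0$, and ignore each one until it is due. By Jensen's inequality, this preserves consistency and does not increase the error.

A first sample can be moved in this way at no cost, because the event $\{t_n\ge1\}$ depends only on internal randomness. An unsampled arm has error $1-\max_k\pi_k$. So every policy with error at most $\eps$ has, for free, a $(1,p_\eps)$ start, where
\[
p_\eps=1-\frac{\eps}{1-\max_k\pi_k}.
\]

\begin{lemma}\label{lem:nojump}
Let a consistent policy have a $(J,p)$ start. Put $\ell=J\lambda$ and $q=(p\ell^2-\alpha)/(p\ell^2+\alpha\ell)$. Suppose that $q>0$ and $(1-q)^2L(q)<\alpha$. Then there is a causal policy with no larger error and arbitrarily close cost.
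\end{lemma}

\begin{proof}
Add a small seed, so that all $\Gamma_j\succ0$ and the consistency inequalities are strict. Fix $j\ge2$, and let $\Psi(P)=F(\Gamma_{j-1}(P))$ for $P\succeq Q_{j-1}$.

We first show that $\Psi$ has at most one fixed point. Let $P$ be a fixed point, and let $x>0$ be its least eigenvalue. Compare $\hat y$ with the best linear estimate based on the first $J$ samples. This gives
\[
\frac{\alpha x}{1-x}=\lambda_{\min}(\Gamma_{j-1}(P))\ge\frac{p\ell^2x}{1+\ell x},
\]
so $x\ge q$. Two fixed points therefore satisfy
\[
\|P-P'\|=\frac1\alpha\big\|(I-P)\big(\Gamma_{j-1}(P)-\Gamma_{j-1}(P')\big)(I-P')\big\|\le\frac{(1-q)^2L(q)}\alpha\|P-P'\|,
\]
and so they coincide.

By Lemma~\ref{lem:basic}, the iterates of $\Psi$ from any $P\preceq\Psi(P)$ increase to this fixed point $P^*$. Starting from $Q_j$ shows that $P^*\succ Q_j$.

We now build the causal policy, beginning with round $1$ at level $0$. Suppose that it has reproduced rounds $1,\dots,j-1$ and stands at a level $P\succeq Q_{j-1}$ with $P\preceq\Psi(P)$. It passes through the levels $\Psi(P),\Psi^2(P),\dots$ without drawing samples. These rounds are causal by definition. After finitely many of them, it reaches a level $P'\succeq Q_j$.

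At level $P'$ it reproduces round $j$. To do so, it simulates each $h_l(Q_j)$ from its conditional law given $h_l(P')$ and the values simulated earlier. This law is a Gaussian bridge and does not depend on $Y$. The joint law of $Y$, the simulated history and $h(P')$ is thus the same as under the original policy. Finally, $P'\preceq F(\Gamma_{j-1}(P'))\preceq F(\Gamma_j(P'))$, so the induction continues.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}

(i) Apply Lemma~\ref{lem:nojump} with $J=1$ and $p=p_\eps$. Scaling the centers by $\sqrt\rho$ replaces $\lambda$ by $\rho\lambda$, and $L(q)$ by $\rho^2L(\rho q)$. Let $\gamma=\alpha/(p\rho^2\lambda^2)$, and assume that $\gamma\le\frac12$. Put $x=\rho q$. Then
\[
x=\frac{\rho(1-\gamma)}{1+\gamma\rho\lambda}\ge\frac1{2+\lambda},\qquad 1-q=\gamma(1+\lambda x).
\]
The condition of the lemma becomes $\gamma(1+\lambda x)^2L(x)<p\lambda^2$. The function $(1+\lambda x)^2L(x)$ is bounded on $x\ge1/(2+\lambda)$. So the condition holds when $\alpha/\rho^2$ is small enough.

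(ii) Add $\E[t_n\1\{Y=y(k)\}]$ to $b_k$ for each $k$. This at most doubles the cost. By Lemma~\ref{lem:basic}(a), the new seed alone dominates every old $\Gamma_{j-1}(Q_j)$. So a consistent policy becomes causal.

(iii) Take $p=1$. As $J\to\infty$ we have $q\to1$, so Lemma~\ref{lem:nojump} applies for some $J$ that depends only on the shape. A $(J,1)$ start costs at most $J\Pr(t_n<J)$.

Let $e_s=1-\max_kp_k(s,h(Q_n),Q_n)$. By \eqref{eq:post}, each negative moment of $e_s$ is bounded uniformly over $Q_n\preceq I$. For $s<J$, H\"older's inequality gives
\[
\Pr(t_n=s)\le\E\big[e_s\1\{t_n=s\}\big]^\theta\ \E\big[e_s^{-\theta/(1-\theta)}\big]^{1-\theta}=O(\eps^\theta).
\]
Summing over $s<J$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

Take a consistent policy with a $(1,1-2\eps)$ start, in which every first sample is drawn in round $1$. The levels are now scalars. Fix $j\ge2$ and a positive $q\in[Q_{j-1},Q_j]$, and write $\Gamma=\Gamma_{j-1}$.

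The statistic $\sqrt\rho\sum_{l\le t_{j-1}}h_l(q)$ is built from Gaussian increments of predictable lengths. It is therefore a Brownian motion with drift $\pm1$, evaluated at the stopping time $T=\rho q\,t_{j-1}$. Let $z_s$ be the squared posterior mean of the sign at time $s$, and let $v_s=1-z_s$. By \eqref{eq:filter}, $z_s$ has drift $v_s^2$. Hence
\[
q\Gamma(q)\ge\E[Tz_T],\qquad q^2\Gamma'(q)=\E[T^2v_T^2]\le\E[T^2v_T].
\]
So any bound $\E[T^2v_T]\le\kappa\,\E[Tz_T]$ implies $q\Gamma'(q)\le\kappa\Gamma(q)$.

The processes $s^2v_s-2sz_s$ and $s^2v_s-sz_s+v_s/4$ have the nonpositive drifts
\[
-(sv_s-z_s)^2-z_s(2-z_s)\qquad\text{and}\qquad-\Big(sv_s-\frac{1+z_s}2\Big)^2 .
\]
Optional stopping applies because $\E T<\infty$. The first process shows that $\kappa=2$ is always valid.

For the second, condition on the arm being sampled, so that $T\ge\rho q$. For any $s\le\rho q$,
\[
\E[T^2v_T-Tz_T]\le(s+\tfrac12)^2\,\E v_s-s .
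\]
The best linear estimate gives $\E v_s\le1/(1+s)$, and hence $\E[Tz_T]\ge s^2/(1+s)$. So $\kappa=1+1/(4s^2)$ is valid with $s=\rho q$. Moreover $\E v_s\le\E\sqrt{v_s}=e^{-s/2}$, and $3.3^2e^{-1.4}<2.8$. So $\kappa=1$ is valid when $\rho q\ge2.8$.

Now let $\alpha\le(1-2\eps)\rho^2/4$ and $s=\rho q$. We claim that
\begin{equation}\label{eq:path}
\Gamma(q)\ge\frac{\alpha q}{1-q}.
\end{equation}
If $1+s\le4(1-q)$, the first samples alone give $\Gamma(q)\ge(1-2\eps)\rho s/(1+s)$, which implies \eqref{eq:path}.

Otherwise $1/(1-q)\ge\max\{1,4/(1+s)\}$. This is at least $2$ for $s\le1$. It is at least $1+1/(4s^2)$ for $1\le s\le2.8$, as one checks by monotonicity on $[1,2.2]$ and on $[2.2,2.8]$. So $\kappa=1/(1-q)$ is valid at $q$, and likewise at all larger levels. Hence $(1-q)\Gamma(q)/q$ is nonincreasing from $q$ up to $Q_j$. At $Q_j$ it is at least $\alpha$ by consistency. This proves \eqref{eq:path}.

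Given \eqref{eq:path}, add a small seed and insert rounds without samples on a fine grid of levels. The resulting policy is causal.

For general $\alpha$, let $x=q/Q_j$, and let $R$ be the cost of the policy. The bound with $\kappa=2$ gives $\Gamma(q)\ge x^2\Gamma(Q_j)$. Consistency gives $\alpha q/(1-q)\le x\Gamma(Q_j)$. So \eqref{eq:path} fails by at most $\Gamma(Q_j)/4\le\rho R/4$. A seed of cost $R/4$ restores it.\qed

\subsection{Proof of Theorem~\ref{thm:many}}

Let $f(u)=u-K\alpha\log(1+u/(K\alpha))$. This function is increasing and convex, with $f(0)=0$ and $f'(u)=u/(K\alpha+u)$.

\paragraph{Upper bound on $R_+$.} Fix $\gamma>0$ and $n\ge1$. Let $w=(1+\gamma)^3u_K/n$, and take a uniform seed of cost $w/\rho$. For $j\le n$ set
\[
q_j=\frac{f'(jw)}{1+\gamma},\qquad s_j=\Big\lceil\frac{2(1+\gamma)\log K}{\rho q_j}\Big\rceil .
\]
Assign the arm to group $j$ with probability $w/(\rho s_j)$, until these probabilities add up to one. They do so for large $K$, because
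\[
\sum_{j\le n}\frac w{\rho s_j}\ge\frac{f(nw)}{(1+\gamma)\big(2(1+\gamma)\log K+\rho\big)}\qquad\text{and}\qquad f(nw)\ge2(1+\gamma)^3\log K .
\]
Group $j$ draws $s_j$ samples in round $j$, at level $q_jI$.

Its signal-to-noise ratio $\rho q_js_j$ is at least $2(1+\gamma)\log K$. The maximum of $K$ standard Gaussians is $(1+o(1))\sqrt{2\log K}$, so the error tends to zero as $K\to\infty$, uniformly in $\alpha$. By symmetry, the mean posterior covariance is a multiple of the projection orthogonal to the all-ones vector. It therefore has norm $o(1/K)$.

Hence $\Gamma_{j-1}(Q_{j-1})\succeq\frac{jw}{(1+\gamma)K}I$ for large $K$, and the policy is causal. Its cost is at most $(n+1)w/\rho$. Let $\gamma\to0$ and $n\to\infty$.

\paragraph{Lower bound on $R^*$.} Use the random instance of Section~\ref{sec:lower} with $\omega=0$, and stop the algorithm after at most $RM$ pulls. Let $T_k$ and $S_k$ be the number and the sum of the samples drawn from cluster $k$.

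For $A\subseteq[K]$, let $\mathbb Q_A$ be the same model with the centers in $A$ set to zero. Integrate over these centers. The log-likelihood ratio of the labels and observations, relative to $\mathbb Q_A$, is
\[
\sum_{k\in A}\Big[\frac{\rho\|S_k\|^2}{2(d+\rho T_k)}-\frac d2\log\Big(1+\frac{\rho T_k}d\Big)\Big].
\]
Under the true law, Doob's inequality gives $\|S_k\|^2=\rho T_k^2+dT_k+o(M^2)$ in probability. So the ratio equals
\[
\frac M{2K}\sum_{k\in A}f(\rho KT_k/M)+o(M).
\]

Let $n_A=|A|M/K+o(M)$ be the number of arms with labels in $A$. Under $\mathbb Q_A$, given this set of arms, their labels are uniform on $A$ and independent of the output. The probability that a fraction at least $z$ of them is correct under some permutation is therefore at most $K!\,2^{n_A}|A|^{-zn_A}$.

Put $\theta=\sqrt\eps$, and let $A$ consist of the $\lceil\theta K\rceil$ least pulled clusters. Then $KT_k/M\le R/(1-\theta)$ for $k\in A$. If $\err\le\eps$, a fraction at least $1-\theta-o(1)$ of the arms in these clusters is correct. Change measure, and take a union bound over the finitely many sets $A$. It follows that the success probability tends to zero unless
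\[
f\Big(\frac{\rho R}{1-\theta}\Big)\ge2(1-\theta)\log(\theta K)-2\log2 .
\]
As in the proof of Theorem~\ref{thm:lower}, $R^*(\eps)$ must satisfy this inequality. By convexity, $f(xu_K)\le2x\log K$ for $x\le1$. Hence $\rho R^*(\eps)\ge\big((1-\theta)^2-o(1)\big)u_K$ as $K\to\infty$, uniformly in $\alpha$. Together with $R^*\le R_+$, this proves the theorem.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans.\ Inf.\ Theory}, 2011.
\item E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Commun.\ Math.\ Phys.}, 2014.
\item G.~D. Chandran, K.~S. Reddy, and S.~Bhashyam. Efficient clustering in stochastic bandits. arXiv:2601.09162, 2026.
\item S.~Chatterjee. Spin glasses and Stein's method. \emph{Probab.\ Theory Relat.\ Fields}, 2010.
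\item J.~Chen and Y.~Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.
\item H.~Cui, L.~Saglietti, and L.~Zdeborov\'a. Large deviations for the perceptron model and consequences for active learning. In \emph{Mathematical and Scientific Machine Learning}, 2020.
\item A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans.\ Inf.\ Theory}, 2022.
\item M.~Graf, V.~Thuot, and N.~Verzelen. Clustering items through bandit feedback: Finding the right feature out of many. arXiv:2503.11209, 2025.
\item A.~Joseph and A.~R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Trans.\ Inf.\ Theory}, 2014.
\item T.~Lesieur, C.~De~Bacco, J.~Banks, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. arXiv:1610.02918, 2016.
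\item R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2001.
\item L.~Miolane. Fundamental limits of low-rank matrix estimation: The non-symmetric case. arXiv:1702.00473, 2017.
\item A.~Montanari and Y.~Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.
\item M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann.\ Statist.}, 2022.
\item D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\item V.~Thuot, A.~Carpentier, C.~Giraud, and N.~Verzelen. Active clustering with bandit feedback. arXiv:2406.11485, 2024.
\item V.~Thuot, S.~Vogt, D.~Ghoshdastidar, and N.~Verzelen. Nonparametric kernel clustering with bandit feedback. arXiv:2601.07535, 2026.
\item X.~Tian and J.~Taylor. Selective inference with a randomized response. \emph{Ann.\ Statist.}, 2018.
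\item J.~Yang, Z.~Zhong, and V.~Y.~F. Tan. Optimal clustering with bandit feedback. \emph{J.\ Mach.\ Learn.\ Res.}, 25, 2024.
\item R.~C. Yavas, Y.~Huang, V.~Y.~F. Tan, and J.~Scarlett. A general framework for clustering and distribution matching with bandit feedback. \emph{IEEE Trans.\ Inf.\ Theory}, 2025.
\end{list}

\end{document}
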